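# Asymptotically Tight Upper Bounds on the Capacity of Finite-State Channels and Their Worst-Case Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huleihel, Sabag, Permuter, Kashyap and Shamai bounded the non-feedback capacity of certain finite-state channels (FSCs) by a dynamic program (DP) built from a test distribution on a $Q$-graph. We study how close this method can come to capacity with $N$ nodes. We extend the DP to every FSC with finite alphabets. For every indecomposable FSC, we prove that the best bound exceeds capacity by $O(1/\log N)$, with an explicit constant depending only on the alphabets, the number of states and the mixing time. The exponent is optimal in the worst case. For each $\delta>0$ there are fixed alphabets and a fixed state set on which, for every $N$, some unifilar channel with mixing time at most $2$ leaves a gap $\Omega((\log N)^{-1-\delta})$; this channel depends on $N$. For channels with $32$ inputs, $4$ outputs and input memory $\mu\ge72$, the worst-case gap is $\Theta(\min\{1,\mu/\log N\})$ whenever $1\le\log N\le2^{\mu/20}$. We also show that the earlier bound for input-driven channels is false as stated, and we replace it.

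**Index Terms.** Channel capacity, dual capacity bound, dynamic programming, finite-state channels, $Q$-graphs.

## I. Introduction

A finite-state channel carries its memory in a state that takes finitely many values. Its capacity is a limit of multi-letter expressions [2] and is unknown even for small examples such as the trapdoor channel. Upper bounds are often obtained by duality [3]: one fixes a test distribution on output sequences and maximizes a relative entropy over input sequences. Markov test distributions were used in [4], [5].

Huleihel et al. [1] generated test distributions from the labeled graphs, called $Q$-graphs, of [6]. Their main theorem expresses the dual bound as the value of a DP when the channel is unifilar and is jointly indecomposable with the graph. They also state a version for input-driven channels. Their small graphs gave strong bounds, but their theorem does not say whether larger graphs approach capacity, or how large a graph must be.

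This paper addresses both questions. For every indecomposable FSC, the bounds converge to capacity, and $2^{O(1/\eta)}$ nodes suffice for accuracy $\eta$. In the worst case, nearly this many nodes are necessary, even among unifilar channels with a fixed number of states that mix in two steps. Thus general $Q$-graphs, although they can far outperform Markov graphs on particular channels, do not improve the worst-case exponent over all state sets.

Subsequent work extended the method to feedback [8] and to delayed feedback [7]. The latter gave the numerical bound $0.5765$ for the trapdoor channel. Mohanan [9] studied the effect of the Markov order for a constrained erasure channel at small erasure probability. On the achievability side, Chen and Siegel [10] proved that Markov inputs approach capacity for intersymbol-interference and related channels. We know of no earlier quantitative lower bound of our kind, valid for all $N$-node graphs without feedback.

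Our upper bounds combine known tools: Gallager's block bounds [2], coupling, and conditioning on a delayed state, as in Birch [12] and Huang, Kavčić and Ma [11]. The main new work is the lower bounds. They use the entropy argument for the index problem of one-way communication (see [13]). They also use the encoding of words by binary expansions, and quadratic equality tests, from the theory of probabilistic automata [14], [15].

Section II defines the model and Section III summarizes the results. Section IV gives the DP and its convergence. Section V gives the worst-case channels, and Section VI concludes. The longer proofs are in the appendices.

## II. Notation and Model Definition

### A. Notation

Logarithms are in base $2$, and $H_2$ is the binary entropy function. We write $x_i^j=(x_i,\dots,x_j)$ and $x^n=x_1^n$. All alphabets are finite, and $|\mathcal Y|\ge2$. In the proofs, $O(1)$ is bounded uniformly in the time horizon, the input sequence and the initial state.

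### B. FSCs

An FSC is a kernel $W(y,s'|x,s)$ with input $x\in\mathcal X$, output $y\in\mathcal Y$ and states $s,s'\in\mathcal S$. There is no feedback. We write $W_{x^n,s}$ for the law of $Y^n$ given the input $x^n$ and the initial state $s$.

The channel is *unifilar* if $s'$ is a function of $(s,x,y)$. It is *input-driven* if $s'$ and $y$ are independent given $(s,x)$. It has *input memory* $\mu$ if its state consists of the last $\mu$ inputs, in which case it has both properties.

**Definition 1.** The *mixing time* $\tau$ is the least $n\ge1$ such that, for every $x^n$, the laws of $S_n$ from any two initial states are within total variation distance $1/2$.

An FSC is indecomposable exactly when $\tau<\infty$. Input memory $\mu$ gives $\tau\le\mu$.

We use the following facts from [2, Sec. 4.6]. For every FSC, the *upper capacity*
$$\overline{\mathsf C}=\lim_{n\to\infty}\frac1n\max_{s_0}\max_{P(x^n)}I(X^n;Y^n|S_0=s_0)$$
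exists and bounds every achievable rate. For an indecomposable FSC it equals the capacity $\mathsf C$, and the same limit is obtained for each fixed $s_0$.

## III. Main Results via the Dual Capacity Bound

### A. The $Q$-graph

A $Q$-graph is a strongly connected graph on a finite set $\mathcal Q$ whose labeled edges define a map $\phi:\mathcal Q\times\mathcal Y\to\mathcal Q$. Let $\Phi_q(y^t)$ be the node reached from $q$ by reading $y^t$. A test distribution $R(y|q)$ generates
$$R_{q_0}(y^n)=\prod_{t=1}^nR\big(y_t\,|\,\Phi_{q_0}(y^{t-1})\big).$$
As in [1], we take $R(y|q)>0$ for all $y,q$. The test distribution is *Markov of order $k$* if the node consists of the last $k$ outputs.

### B. Dual capacity upper bound

Define
$$\rho(R)=\limsup_{n\to\infty}\frac1n\max_{s_0,q_0,x^n}D\big(W_{x^n,s_0}\,\|\,R_{q_0}\big).$$
Since $I(X^n;Y^n|S_0=s_0)\le\mathbb E\,D(W_{X^n,s_0}\|R_{q_0})$, we have $\overline{\mathsf C}\le\rho(R)$. Under the hypotheses of [1, Theorem 3], $\rho(R)$ is the bound given there.

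**Definition 2.** For an indecomposable FSC, the *gap with $N$ nodes* is
$$\Delta_N(W)=\inf_R\rho(R)-\mathsf C,$$
where $R$ ranges over all test distributions on all $Q$-graphs with at most $N$ nodes.

### C. Summary of main results

- Theorem 1 approximates $\rho(R)$ by the value of a DP, for every FSC and every $Q$-graph.
- Theorem 2 shows that these DP bounds converge to $\overline{\mathsf C}$, and that $\Delta_N=O(1/\log N)$ for indecomposable FSCs.
- Theorem 3 shows that no larger exponent of $\log N$ is possible with a constant depending only on the alphabets, the state set and $\tau$.
- Theorem 4 finds the worst-case gap up to a constant factor for finite input memory, over a range of $N$ doubly exponential in the memory.

## IV. Upper Bounds via DP

### A. A DP formulation for all FSCs

Fix $R$ and an integer $m\ge0$. The DP state is a pair $(z,x^m)$, where $z$ is a pmf on $\mathcal S\times\mathcal Q$. It holds the last $m$ inputs and the law of the state and node before them. The action is the next input $x_{m+1}$. The reward is
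$$g=\sum_{s,q}z(s,q)\sum_{y^m}W_{x^m,s}(y^m)\,D\Big(W_{x^{m+1},s}(\cdot|y^m)\,\Big\|\,R\big(\cdot|\Phi_q(y^m)\big)\Big).$$
The next DP state is $(z',x_2^{m+1})$, where
$$z'(s',q')=\sum_{s,q,y}z(s,q)\,W(y,s'|x_1,s)\,\mathbf 1\{q'=\phi(q,y)\}.$$

Let $\rho_m(R)$ be the supremum, over initial DP states and action sequences, of the lower limit of the average reward. Let $M_T$ be the largest total reward in $T$ steps. For $m=0$ and a unifilar channel, this is the DP of [1].

**Theorem 1.** *For every FSC, every $R$ and every $m\ge0$, we have $\rho_m(R)=\inf_TM_T/T$ and*
$$\overline{\mathsf C}\le\rho(R)\le\rho_m(R)\le\rho(R)+\frac{\log|\mathcal S|}{m+1}.$$
*If the channel is unifilar, then $\rho_m(R)=\rho(R)$.*

The proof is in Appendix A. No indecomposability assumption is needed. Each $M_T$ is a maximum over a finite set, because the total reward is linear in the initial $z$.

**Remark 1.** For input-driven channels, [1, Theorem 5] averages the channel law over the state given past *inputs* only. The result need not be an upper bound.

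To see this, let $Y_t=X_t\oplus S_{t-1}$, where $S_t$ is a binary Markov chain, independent of the input, that flips with probability $\alpha\in(0,1/2)$. Let $R$ be uniform on a one-node graph. All hypotheses of that theorem hold. The state law tends to uniform, so the stated bound is $0$, whereas $\mathsf C=1-H_2(\alpha)>0$.

The proof in [1] omits the dependence of the state on past outputs. Theorem 1 gives a valid replacement, and here $\rho_1(R)=\mathsf C$. The examples in [1] are unifilar and are not affected.

### B. Convergence to capacity

**Theorem 2.** *Every FSC has Markov test distributions $R_k$ of order $k$ such that $\rho_k(R_k)\to\overline{\mathsf C}$. If the channel is indecomposable, then for all $k\ge0$,*
$$\mathsf C\le\rho_k(R_k)\le\mathsf C+\frac B{k+1},\qquad B=\log|\mathcal S|+2\tau\log|\mathcal Y|+3.$$
*Consequently, for all $N\ge2$,*
$$\Delta_N(W)\le\frac{B\log|\mathcal Y|}{\log N}.\tag{1}$$

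The proof is in Appendix B. It constructs $R_k$ from the optimal output law of one discrete memoryless channel.

The trapdoor, Ising and dicode erasure channels all have $\tau=1$, so $B=6$, $6$ and $8$, respectively. For the last channel, [1] asks whether high-order Markov test distributions can beat its bound, which equals the feedback capacity. By Theorem 2, they can at every erasure probability where feedback increases capacity. Such an increase is reported in [7, Theorem 10].

## V. Examples

This section gives channels for which (1) is sharp or nearly so. In the first two, the encoder is rewarded for showing that a word of the output has occurred twice. It does so by carrying the word on an input track that the decoder does not see. A good test distribution must anticipate such repetitions, and must therefore remember many past words.

### A. Channels with a fixed number of states

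**Theorem 3.** *For every $\delta>0$ there are finite sets $\mathcal X,\mathcal Y,\mathcal S$ and a constant $c>0$ with the following property. For every $N\ge2$, there is a unifilar FSC $W$ on these sets with $\tau\le2$ and*
$$\Delta_N(W)\ge\frac c{(\log N)^{1+\delta}}.$$

The proof is in Appendices C and E. The constant in (1) is uniform over this class of channels. Hence the worst-case number of nodes needed for accuracy $\eta$ in the class lies between $2^{\Omega(\eta^{-1/(1+\delta)})}$ and $2^{O(1/\eta)}$.

### B. Channels with finite input memory

**Theorem 4.** *Let $|\mathcal X|=32$, $|\mathcal Y|=4$ and $\mu\ge72$. Every channel with input memory $\mu$ satisfies*
$$\Delta_N(W)\le20\min\Big\{1,\frac\mu{\log N}\Big\}\qquad\text{for all }N\ge2.$$
*Some channel with input memory $\mu$ satisfies*
$$\Delta_N(W)\ge\frac1{256}\min\Big\{1,\frac\mu{\log N}\Big\}\qquad\text{for all }N\text{ with }1\le\log N\le2^{\mu/20}.$$

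The proof is in Appendices C and D.

**Remark 2.** The proofs of both lower bounds apply to every initial state and node. They also allow graphs that are disconnected or time-varying, and test distributions with zeros.

### C. Markov graphs versus general graphs

For Markov test distributions, the order $1/k$ in Theorem 2 is already attained with two states.

**Proposition 1.** *For every $k\ge1$ there is a two-state unifilar FSC with $\tau=1$ and $\Delta_2(W)=0$ for which every Markov test distribution of order $k$ has $\rho(R)\ge\mathsf C+1/(e(k+1))$.*

*Proof.* Let the input be binary, let $\xi_t$ be independent fair bits, and put $s_t=s_{t-1}\oplus\xi_t$. The output is $(x_t,\xi_t,o_t)$. Independently of everything else, $o_t=s_{t-1}$ with probability $\theta=1/(k+1)$, and $o_t$ is an erasure otherwise. Then $\mathsf C=1$ and $\tau=1$.

Use independent uniform inputs. We have $H(Y^n|X^n)=n(1+H_2(\theta))$. For $t\ge k+2$, the last $k$ outputs determine $S_{t-1}$ unless all their third components are erased, in which case $S_{t-1}$ is conditionally uniform. Thus
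$$H(Y_t|Y_{t-k}^{t-1})=2+H_2(\theta)+\theta(1-\theta)^k.$$
Cross-entropy is at least entropy, so $\rho(R)\ge1+\theta(1-\theta)^k\ge1+1/(e(k+1))$.

A two-node graph can track $s_t$, correcting its node whenever $o_t$ is not erased. Let its test distribution be uniform on $(x,\xi)$, erase with probability $\theta$, and otherwise predict its node with probability $1-\eta$. Then $\rho(R)=1-\theta\log(1-\eta)$, which tends to $1$ as $\eta\to0$. ∎

## VI. Conclusions

Graph-based dual bounds converge to the capacity of every indecomposable FSC. The gap is at most of order $1/\log N$, and the exponent is optimal in the worst case.

The channel in Theorem 3 depends on $N$. We have not shown that one fixed channel converges this slowly for all $N$. The lower bounds also do not cover general hidden Markov test distributions. Finally, we do not improve the numerical records for the trapdoor and Ising channels, whose convergence may be much faster than (1).

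## Appendix A. The DP Formulation (Theorem 1)

**The optimal average reward.** The sequence $M_T$ is subadditive, so $M_T/T$ converges to $M=\inf_TM_T/T$. Clearly $\rho_m(R)\le M$.

Fix $\eta>0$. The pairs consisting of an initial DP state and an infinite action sequence form a compact space. The total reward over $T$ steps is continuous on it. Suppose every pair had some $T$ with total reward below $T(M-\eta)$. By compactness, these $T$ could be taken uniformly bounded. Cutting trajectories into such pieces would give $M_T\le T(M-\eta)+O(1)$, a contradiction. So some pair has average reward at least $M-\eta$ at every horizon, and $\rho_m(R)=M$.

**Comparison with $\rho(R)$.** By linearity, $M_T$ is attained with the initial $z$ a point mass. Fix $(s_0,q_0)$ and an input sequence. For $0\le j<t$, put
$$h_{t,j}=H(Y_t|Y_{t-j}^{t-1},S_{t-j-1}).$$
The rewards are
$$\mathbb E[-\log R(Y_t|Q_{t-1})]-h_{t,m},\qquad t=m+1,\dots,T+m.\tag{2}$$

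Given $S_{t-j-1}$, later outputs are independent of earlier outputs and states. Hence $h_{t,j}$ is nondecreasing in $j$, and
$$i_{t,j}:=H(Y_t|Y^{t-1})-h_{t,j}=I(Y_t;S_{t-j-1}|Y^{t-1})\ge0.$$
By the chain rule, the sum of the rewards (2) is
$$D\big(W_{x^{T+m},s_0}\|R_{q_0}\big)+\sum_{t=m+1}^{T+m}i_{t,m}+O(1).\tag{3}$$
For every $u\ge0$,
$$\sum_{j=0}^mi_{u+j+1,j}=I(Y_{u+1}^{u+m+1};S_u|Y^u)\le\log|\mathcal S|.$$
Since $i_{t,m}\le i_{t,j}$ for $j\le m$, summing over $u$ gives
$$0\le(m+1)\sum_{t=m+1}^{T+m}i_{t,m}\le(T+m)\log|\mathcal S|.$$
Maximizing (3), dividing by $T$ and letting $T\to\infty$ proves the inequalities. For a unifilar channel, past outputs determine the state, so every $i_{t,j}$ is zero. ∎

## Appendix B. Convergence (Theorem 2)

**The test distribution.** Put $n=k+1$. Let $\Gamma_n$ be the capacity of the memoryless channel with input $(s,x^n)$ and output law $W_{x^n,s}$. Its optimal output law $R^*$ satisfies $D(W_{x^n,s}\|R^*)\le\Gamma_n$ for all $(s,x^n)$ [2, Theorem 4.5.1]. Let $\tilde R$ be the average of $R^*$ and the uniform law. Then $\tilde R$ is positive and
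$$D(W_{x^n,s}\|\tilde R)\le\Gamma_n+1.\tag{4}$$

Let $\tilde R_j$ be the conditional law, under $\tilde R$, of symbol $j+1$ given the first $j$ symbols. Define
$$R_k(y_t|y_{t-k}^{t-1})=\frac1n\sum_{j=0}^k\tilde R_j(y_t|y_{t-j}^{t-1}).$$
By convexity of $-\log$ and $h_{t,k}\ge h_{t,j}$, the reward (2) with $m=k$ is at most $\frac1n\sum_{j=0}^kc_{t,j}$, where
$$c_{t,j}=\mathbb E\big[-\log\tilde R_j(Y_t|Y_{t-j}^{t-1})\big]-h_{t,j}.$$
The chain rule and (4) give, for every $u$,
$$\sum_{j=0}^kc_{u+j+1,j}=\mathbb E\,D\big(W_{x_{u+1}^{u+n},S_u}\|\tilde R\big)\le\Gamma_n+1.$$
Grouping the terms by $u=t-j-1$ leaves only $O(1)$ boundary terms. Therefore
$$\rho_k(R_k)\le\frac{\Gamma_n+1}n.\tag{5}$$
Since $\Gamma_n\le\log|\mathcal S|+\max_{s_0}\max_{P(x^n)}I(X^n;Y^n|S_0=s_0)$, Theorem 1 and (5) give $\rho_k(R_k)\to\overline{\mathsf C}$.

**The rate.** Assume $\tau<\infty$. Draw $J$ independent pairs $(\tilde S_i,\mathbf X_i)$ from a law achieving $\Gamma_n$. Send the blocks $\mathbf X_i$ consecutively through the channel, obtaining $\mathbf Y_i$. Let $\tilde{\mathbf Y}_i$ be the output of a second copy that is restarted in state $\tilde S_i$ at the beginning of block $i$. The pairs $(\mathbf X_i,\tilde{\mathbf Y}_i)$ are independent, so
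$$I(\mathbf X^J;\tilde{\mathbf Y}^J)\ge J(\Gamma_n-\log|\mathcal S|).$$

Couple the two copies within each block, in rounds of $\tau$ steps. In each complete round, couple the final states maximally, and draw the intermediate states and outputs from their conditional laws. Once the states agree at the end of a round, run the copies identically for the rest of the block.

Let $\Theta\ge1$ count the rounds until agreement or the end of the block. Each complete round succeeds with probability at least $1/2$, so $\mathbb E\Theta\le2$. A positive integer variable with this mean has entropy at most $2$. The two output blocks agree after their first $\tau\Theta$ symbols, so
$$H(\tilde{\mathbf Y}_i|\mathbf Y_i)\le2+2\tau\log|\mathcal Y|.$$
It follows that
$$I(\mathbf X^J;\mathbf Y^J)\ge I(\mathbf X^J;\tilde{\mathbf Y}^J)-H(\tilde{\mathbf Y}^J|\mathbf Y^J)\ge J(\Gamma_n-B+1).$$
Letting $J\to\infty$ gives $\Gamma_n+1\le n\mathsf C+B$, and (5) yields the rate. For (1), take $k=\lfloor\log N/\log|\mathcal Y|\rfloor$. ∎

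## Appendix C. Channels That Reward Repetitions

### A. The common structure

Fix an alphabet $\mathcal A$ of size $b\ge2$ and a word length $\ell\ge1$. An input is $x_t=(u_t,p_t)$, where $p_t$ is a bit and
$$u_t=(v_t,w_t,\kappa_t)\in\mathcal A\times\mathcal A\times\{\text{none},\text{load},\text{keep},\text{hit}\}.$$
We call $v_t$ the *visible* letter and $w_t$ the *hidden* letter.

Let $\xi_t$ be independent and uniform on a finite set $\Xi$. The state and output are
$$s_t=f(s_{t-1},u_t,\xi_t),\qquad y_t=(v_t,\xi_t,p_t\oplus\nu_t).$$
Here $\nu_t$ is a fresh noise bit. Its parameter in $[0,1/2]$ is chosen so that its entropy is $\frac12-\gamma(s_{t-1},u_t)$, for a *gain* function $\gamma$ with $|\gamma|\le\frac12$.

The channel is unifilar because $\xi_t$ is part of the output. For a fixed initial state, put $G(u^n)=\sum_{t=1}^n\mathbb E\,\gamma(S_{t-1},u_t)$. Then
$$H(Y^n|X^n=x^n)=n\log|\Xi|+\frac n2-G(u^n).\tag{6}$$

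Let $r(v^n)$ be the largest $j$ for which there are disjoint intervals $I_1<\dots<I_{2j}$ of length $\ell$ such that $v^n$ has the same word on $I_{2i-1}$ and $I_{2i}$ for each $i$. We will construct channels with the following two properties, for some $\varepsilon>0$.

- **(P1)** For all inputs, $G(u^n)\le\varepsilon\,r(v^n)+O(1)$.
- **(P2)** Suppose $v^n$ consists of $J$ blocks of $K+1$ words of length $\ell$, and the last word of each block equals one of its first $K$ words. Then $w^n,\kappa^n$ can be chosen so that $G(u^n)\ge\varepsilon J-O(1)$.

### B. The gap

**Lemma 1.** *Let an indecomposable channel of this form satisfy (P1) and (P2), with $\varepsilon\le\frac\ell2\log b$. If $\varepsilon\le\lambda\le\varepsilon b^{\ell/4}/48$ and $\log N\le\lambda$, then*
$$\Delta_N(W)\ge\frac{\varepsilon^2}{16\ell\lambda}.$$

*Proof.* Put $\mathsf C_0=\frac12+\log b$.

*Step 1: the capacity is barely above $\mathsf C_0$.* Let $\mathbb E_0$ denote expectation over a uniform $V^n$. We have $H(Y^n)\le H(V^n)+n\log|\Xi|+n$. By (6), (P1) and the Gibbs inequality,
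$$I(X^n;Y^n)\le\frac n2+H(V^n)+\varepsilon\,\mathbb E\,r(V^n)+O(1)\le n\mathsf C_0+\log\mathbb E_0\,2^{\varepsilon r}+O(1).$$

For uniform $V^n$, a union bound over the starting points of the intervals gives $\Pr[r\ge j]\le\binom n{2j}b^{-\ell j}$. With $\varepsilon_0=\frac\ell2\log b$,
$$\mathbb E_0\,2^{\varepsilon_0r}\le\sum_j\binom n{2j}b^{-\ell j/2}\le(1+b^{-\ell/4})^n.$$
Jensen's inequality gives $\mathbb E_0\,2^{\varepsilon r}\le(\mathbb E_0\,2^{\varepsilon_0r})^{\varepsilon/\varepsilon_0}$. Since $2\log e<3$,
$$\mathsf C\le\mathsf C_0+\frac{3\varepsilon b^{-\ell/4}}\ell\le\mathsf C_0+\frac{\varepsilon^2}{16\ell\lambda}.\tag{7}$$

*Step 2: every small graph gives a larger bound.* Let $K=\lceil2\lambda/\varepsilon\rceil$ and $n=J(K+1)\ell$. Draw $J$ independent visible blocks of the form
$$(\mathbf V_1,\dots,\mathbf V_K,\mathbf V_L),$$
where the $\mathbf V_i$ are independent uniform words and $L$ is independent and uniform on $\{1,\dots,K\}$. Choose the hidden letters and $\kappa^n$ by (P2), and let the bits $p_t$ be independent and uniform. The output components $(\xi_t,p_t\oplus\nu_t)$ are then i.i.d. uniform, and independent of all visible words and indices.

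Consider the $\ell$ outputs occupying one word position, and let $Q$ be the node just before them. Their cross-entropy under $R$ is at least their conditional entropy given $Q$. For each of the first $K$ positions in a block, this entropy is $\ell(\log b+\log|\Xi|+1)$.

For the last position, $L$ is independent of $(Q,\mathbf V_1,\dots,\mathbf V_K)$. Hence
$$H(\mathbf V_L|Q)\ge\frac1K\sum_{i=1}^KH(\mathbf V_i|Q)\ge\frac1KH(\mathbf V_1,\dots,\mathbf V_K|Q)\ge\ell\log b-\frac\lambda K,$$
where the last step uses $H(Q)\le\log N\le\lambda$.

Summing over the positions and using (6) and (P2), we obtain
$$\mathbb E\,D(W_{X^n,s_0}\|R_{q_0})\ge n\mathsf C_0+J\Big(\varepsilon-\frac\lambda K\Big)-O(1).$$
Now $\lambda/K\le\varepsilon/2$ and $K+1\le4\lambda/\varepsilon$. Therefore $\rho(R)\ge\mathsf C_0+\varepsilon^2/(8\ell\lambda)$. Subtracting (7) proves the lemma. ∎

### C. Frames

A time with $\kappa_t\ne\text{none}$ is a *mark*. It closes a *frame*, which consists of the times after the preceding mark up to and including $t$. Let $\mathbf v$ and $\mathbf w$ be the visible and hidden words of the frame, and let $\mathbf w^-$ be the hidden word of the preceding frame.

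The frame is *correct* if it has length $\ell$ and satisfies the condition for its mark:

- *load:* $\mathbf w=\mathbf v$;
- *keep:* the preceding mark is not a hit, and $\mathbf w=\mathbf w^-$;
- *hit:* both of these conditions hold.

Cut the time axis into *segments* after each hit. Call a segment *good* if it follows a hit, ends in a hit, and has only correct frames.

A good segment must begin with a load. The visible word of its last load is carried on the hidden track and equals the visible word of its hit. The segments are disjoint, so
$$\#\{\text{good segments}\}\le r(v^n).\tag{8}$$

For sequences as in (P2), we use the following *honest strategy*. If the last word of a block equals word $L$, load words $1,\dots,L$, keep word $L$ through position $K$, and mark position $K+1$ as a hit. All frames are then correct, except possibly the first two of the whole sequence.

## Appendix D. Finite Input Memory (Theorem 4)

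For the upper bound, $B\le5\mu+4\mu+3\le10\mu$, so (1) gives $\Delta_N\le20\mu/\log N$. The uniform test distribution gives $\Delta_N\le2$.

For the lower bound, take $b=2$, $|\Xi|=1$ and $\ell=\lfloor\mu/3\rfloor\ge24$. Then $|\mathcal X|=32$ and $|\mathcal Y|=4$.

If there is no mark in $(t-\ell,t]$, the gain at time $t$ is $0$. Otherwise the gain is assigned to the latest such mark, and equals

- $-\frac12$ if its frame is incorrect;
- $+\frac12$ if its frame is a correct hit;
- $0$ in all other cases.

Correctness of a frame closed at time $t'$ depends only on $u_{t'-2\ell}^{t'}$. Thus the gain depends only on $u_{t-3\ell+1}^t$. We may take the last $\mu$ inputs as the state; the stored bits $p_t$ play no role.

Only correct hits collect positive gain, and each collects at most $\ell/2$. Consider a segment, other than the first, that ends in a correct hit but is not good. Its last incorrect frame is followed by a correct frame, which has length $\ell$. The incorrect frame therefore collects exactly $-\ell/2$, and the segment has total gain at most $0$. By (8), (P1) holds with $\varepsilon=\ell/2$.

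Under the honest strategy, every hit except possibly the first and last collects $\ell/2$, and only the initial frames can lose gain. This proves (P2).

Apply Lemma 1 with $\lambda=\max\{\log N,\ell/2\}$. Its upper restriction is $\lambda\le\ell2^{\ell/4}/96$. This holds because $2^{\ell/4}\ge64$ and
$$\frac{\ell\,2^{\ell/4}}{96}\ge2^{(\mu-26)/12}\ge2^{\mu/20}.$$
Since $\ell\ge\mu/4$,
$$\Delta_N\ge\frac\ell{64\lambda}=\min\Big\{\frac1{32},\frac\ell{64\log N}\Big\}\ge\frac1{256}\min\Big\{1,\frac\mu{\log N}\Big\}.\qquad∎$$

## Appendix E. A Fixed Number of States (Theorem 3)

We now check frames with a state set that does not depend on $\ell$. The channel keeps two independent random samples of the input. A product of functions of the two samples then has a square as its expectation.

### A. The channel

Let $\Xi=\{0,1\}^2$. The state consists of two registers, each taking values in the disjoint union $\{*\}\cup\mathcal A\cup\mathcal A^2$. Each register uses its own bit of $\xi_t$ and is updated in two stages.

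1. If its bit is $1$, the register is overwritten by the pair $(v_t,w_t)$. Otherwise it is unchanged. Call the result $\sigma$.
2. If there is no mark, $\sigma$ is retained. At a load or keep, a pair $(a,a')$ is replaced by the single letter $a'$. In every other case at a mark, the register becomes $*$.

Within two steps, both registers are overwritten with probability $9/16$. Hence $\tau\le2$.

Define a vector $\psi_\kappa(\sigma)$ with the following coordinates, where $a$ ranges over $\mathcal A$:
$$\begin{aligned}
\psi^0&=\mathbf 1\{\sigma\notin\mathcal A^2\}-2^{-\ell}&&\text{at every mark},\\
\psi^1_a&=\mathbf 1\{\sigma\in\{a\}\times\mathcal A\}-\mathbf 1\{\sigma\in\mathcal A\times\{a\}\}&&\text{at a load or hit},\\
\psi^2_a&=\mathbf 1\{\sigma=a\}-2^{-\ell}\,\mathbf 1\{\sigma\in\mathcal A\times\{a\}\}&&\text{at a keep or hit}.
\end{aligned}$$
Coordinates are zero in the cases not listed. We have $\|\psi_\kappa(\sigma)\|^2\le1+2+1=4$.

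Let $\sigma,\sigma'$ be the two registers after stage 1. Set
$$\gamma(s,u)=\frac1{10}\Big(16^{-\ell}\,\mathbf 1\{\kappa=\text{hit}\}-\mathbb E_\xi\big\langle\psi_\kappa(\sigma),\psi_\kappa(\sigma')\big\rangle\Big).$$
Then $|\gamma|\le\frac12$, and $\gamma=0$ at unmarked times. Only $\gamma$ depends on $\ell$.

### B. Verification of (P1) and (P2)

Fix the input sequence and the initial state. The two registers are independent. Their initial contents are forgotten once the second mark has been processed, so afterwards they are also identically distributed. From the third mark on, the expected gain is therefore
$$\frac1{10}\Big(16^{-\ell}\,\mathbf 1\{\kappa=\text{hit}\}-\|\mathbb E\,\psi_\kappa(\sigma)\|^2\Big).\tag{9}$$

For a word $\mathbf w$ of length $j$, put
$$F_a(\mathbf w)=\sum_{i:\,w_i=a}2^{i-1-j}.$$
For words of length $\ell$, these numbers are multiples of $2^{-\ell}$, and their binary expansions determine the word.

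In a frame of length $j$, the last overwrite occurs at position $i$ with probability $2^{i-1-j}$, and no overwrite occurs with probability $2^{-j}$. A register never holds a pair just after a mark. So, for the coordinates in use,
$$\mathbb E\psi^0=2^{-j}-2^{-\ell},\qquad\mathbb E\psi^1_a=F_a(\mathbf v)-F_a(\mathbf w),\qquad\mathbb E\psi^2_a=2^{-j}F_a(\mathbf w^-)-2^{-\ell}F_a(\mathbf w).$$
If the preceding mark is a hit, $F_a(\mathbf w^-)$ is replaced by $0$.

All these expectations vanish on a correct frame. The honest strategy thus gives (P2) with $\varepsilon=16^{-\ell}/10$.

For (P1), consider the first incorrect frame in any segment after the second. Its predecessor is either a hit or a correct frame of length $\ell$. At least one of the following cases occurs.

- Its length is not $\ell$. Then $|\mathbb E\psi^0|\ge2^{-\ell-1}$.
- It is a load or hit of length $\ell$, and $\mathbf v\ne\mathbf w$. Then $|\mathbb E\psi^1_a|\ge2^{-\ell}$ for some $a$.
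- It is a keep or hit of length $\ell$ that follows a hit. For the last letter $a$ of $\mathbf w$, we have $|\mathbb E\psi^2_a|\ge2^{-\ell-1}$.
- It is a keep or hit of length $\ell$ that follows a correct load or keep, and $\mathbf w\ne\mathbf w^-$. Then $|\mathbb E\psi^2_a|\ge4^{-\ell}$ for some $a$.

In every case $\|\mathbb E\psi\|^2\ge16^{-\ell}$. A segment contains at most one hit. By (9), a segment after the second gains $\varepsilon$ if it is good and at most $0$ otherwise. The first two segments gain at most a constant. Now (8) gives (P1).

### C. Choice of parameters

Fix an integer $d>8/\delta$ and put $b=2^{4d+16}$. This fixes $\mathcal X$, $\mathcal Y$ and $\mathcal S$. Given $N\ge2$, take
$$\lambda=\log N,\qquad\ell=\Big\lceil\frac{\log(480\lambda)}d\Big\rceil.$$
Then $\varepsilon\le\frac\ell2\log b$ and
$$\varepsilon\le1\le\lambda\le\frac{2^{d\ell}}{480}=\frac{\varepsilon b^{\ell/4}}{48}.$$
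Lemma 1 gives
$$\Delta_N\ge\frac{2^{-8\ell}}{1600\,\ell\lambda}\ge\frac{(480\lambda)^{-8/d}}{409600\,\ell\lambda}.$$
Since $\ell=O(1+\log\lambda)$ and $8/d<\delta$, the right side is at least $c\lambda^{-1-\delta}$, with $c>0$ depending only on $\delta$. ∎

## References

[1] B. Huleihel, O. Sabag, H. H. Permuter, N. Kashyap, and S. Shamai (Shitz), "Computable upper bounds on the capacity of finite-state channels," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, pp. 5674–5692, 2021; arXiv:1911.02113.

[2] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[3] F. Topsøe, "An information theoretical identity and a problem involving capacity," *Studia Sci. Math. Hungar.*, vol. 2, pp. 291–292, 1967.

[4] P. O. Vontobel and D. M. Arnold, "An upper bound on the capacity of channels with memory and constraint input," in *Proc. IEEE Inf. Theory Workshop*, 2001.

[5] A. Thangaraj, "Dual capacity upper bounds for noisy runlength constrained channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, pp. 7052–7065, 2017.

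[6] O. Sabag, H. H. Permuter, and H. D. Pfister, "A single-letter upper bound on the feedback capacity of unifilar finite-state channels," arXiv:1604.01878.

[7] B. Huleihel, O. Sabag, H. H. Permuter, and V. Kostina, "Capacity of finite-state channels with delayed feedback," *IEEE Trans. Inf. Theory*, vol. 70, no. 1, 2024; arXiv:2303.18008.

[8] B. Huleihel, O. Sabag, Z. Aharoni, and H. H. Permuter, "The duality upper bound for finite-state channels with feedback," *IEEE Trans. Inf. Theory*, vol. 71, no. 5, 2025.

[9] A. Mohanan, "Small-erasure expansions of dual bounds for the $(1,\infty)$-constrained BEC," arXiv:2612.50966.

[10] J. Chen and P. H. Siegel, "Markov processes asymptotically achieve the capacity of finite-state intersymbol interference channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 3, 2008.

[11] X. Huang, A. Kavčić, and X. Ma, "Upper bounds on the capacities of noncontrollable finite-state channels with/without feedback," arXiv:0904.1150.

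[12] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.*, vol. 33, 1962.

[13] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Comput. Complexity*, vol. 8, 1999.

[14] M. O. Rabin, "Probabilistic automata," *Inf. Control*, vol. 6, 1963.

[15] A. Bertoni, "The solution of problems relative to probabilistic automata in the frame of the formal languages theory," in *Proc. 4th GI Jahrestagung*, 1974.
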